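# A square-root law for separating drift from growth in high-dimensional analytic gene networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population snapshots confound the motion of cells with their proliferation. A common remedy is to assume that drift and growth are autonomous. We measure what this assumption gains by counting the time courses needed for $d$ genes. Time-dependent coefficients require at least $d$. For autonomous coefficients and densities known to $L^1$ accuracy $\varepsilon$, we prove matching bounds of order $\sqrt{d/\log(1/\varepsilon)}$. The lower bound holds for every uniformly elliptic model with suitably bounded analytic coefficients, observed after a fixed delay. With fewer time courses, the drift of most genes can be changed by order one, and a smooth autonomous growth field of polynomial size hides the change. The upper bound holds for every analytic network with additive noise and bounded interactions, on a short window independent of $d$, for $e^{-d^{1/4}}\le\varepsilon\le d^{-C}$. An explicit protocol, which seeds cultures at modulated rates, then determines drift and growth on the states visited by a control population. It requires no lineage information.

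## 1 Introduction

Sequencing destroys the cell it measures, so a single-cell time course records how a population changes but not how its members move. A state may become more common because cells enter it, or because the cells already there divide. Telling these explanations apart is a prerequisite for inferring gene regulation.

Zhang, Maddu, Qiu and Chardès [1] showed that the two are confounded even for a linear drift with a time-dependent quadratic fitness. They recommended autonomy as an inductive bias. Recent theorems support this advice: with exact data, one generic time course identifies an autonomous drift [5], and suitable Gaussian marginals identify growth as well [4]. These theorems do not say what survives at finite accuracy when there are many genes.

We show that, for the networks defined below, autonomy reduces the number of time courses from order $d$ to order $\sqrt{d/\log n}$, and no further. Here $n$ is the number of cells per time course, ranging from a power of $d$ to $\exp(d^{1/4})$. Both bounds have the same cause. In dimension $d$, the state of a cell can reveal its age to within about $d^{-1/2}$. One culture can therefore carry about $\sqrt d$ separate experiments.

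**Population dynamics with growth.** The density of cells in $\mathbb R^d$ evolves by

$$\partial_t\rho=\mathcal A\rho:=\nabla\cdot\big(\nabla\cdot(D\rho)-v\rho\big)+g\rho. \tag{1}$$

The diffusivity $D$, drift $v$ and growth rate $g$ do not depend on time. As in [1], $D$ is known.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $|\cdot|_1$ and $|\cdot|_\infty$ for the other usual vector norms, and $\|\cdot\|_1$ for the norm of $L^1(\mathbb R^d)$. The norm $\|f\|_{C^k}$ is the largest supremum of a partial derivative of order at most $k$ of a component of $f$. Put $\mathcal T_r=\{x\in\mathbb C^d:|\operatorname{Im}x|_\infty<r\}$, and fix $L\ge2$.

- A model is **$L$-regular** if $D$ is symmetric with $D\succeq I/L$ on $\mathbb R^d$, and the coefficients extend holomorphically to $\{|\operatorname{Im}x|<1/L\}$ with
$$\|D\|_{\rm op}\le L,\qquad |v|,\ |\nabla\cdot D|\le L\sqrt d,\qquad |g|\le L.$$
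- A model is an **$L$-network** if $D=I$ and $v,g$ extend holomorphically to $\mathcal T_{1/L}$ with
$$|v_i|\le L,\qquad \sum_l|\partial_iv_l|\le L,\qquad |g|\le L\qquad(1\le i\le d).$$

Every $L$-network is $L$-regular. An example is $v_i=\tanh(\sum_lW_{il}x_l)-2\tanh x_i$ with $g=\tanh x_1$, where $W$ has bounded absolute row and column sums. No gradient structure is assumed.

**Problem statement.** An experiment consists of $N$ time courses $\rho^\alpha_t=e^{t\mathcal A}\nu_\alpha$, founded at time $0$ by probability measures $\nu_\alpha$. They are observed on $[\tau,T]$, where $\tau>0$. The first is the *control*, and $\bar\rho$ is the probability density proportional to $\int_\tau^T\rho^1_t\,dt$.

A *rival* is a smooth autonomous model $(D,v+w,g+h)$, together with nonnegative integrable solutions $\tilde\rho^\alpha$ of its equation on $[\tau,T]$. As in [1], a model need only explain the evolution from the first snapshot onwards. We define

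$$\text{size}=\|(w,h)\|_{C^2},\qquad \text{misfit}=\sum_\alpha\int_\tau^T\|\tilde\rho_t^\alpha-\rho_t^\alpha\|_1dt,\qquad \text{error}=\int(|w|+|h|)\,\bar\rho .$$

We ask how large $N$ must be for small misfit to force small error.

**Related work.** Weinreb et al. [2] described the basic ambiguities of snapshot data. Guan et al. [3] characterised identifiability for gradient drifts without growth. Nguyen and Malysheva [4] showed that a drift perturbation invisible to the Fokker–Planck constraints is orthogonal to differences of scores. With unknown growth, they proved that constraints at $d$ instants never suffice, whereas $d+1$ generic Gaussian marginals do. Yu and Li [5] proved that a comeagre set of initial densities identifies an autonomous drift and diffusion. They conjectured an extension to growth and left stability open. We are not aware of an earlier bound on the number of time courses needed at a given accuracy.

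Several tools are borrowed. Deriving instability from analytic smoothing is in the spirit of Mandache [6]. Our complex-time estimate combines the parameter trick [7], an $L^p$ dissipativity computation of the kind in [8], and Nash's argument [9]. The degree $\sqrt{d\log(1/\varepsilon)}$ is familiar from the approximation of monomials [10]. Lemma A.1 adapts Kane's strong anticoncentration lemma [11, Lemma 9]. The seeding protocol is a form of frequency-division multiplexing.

## 2 Methodology

**Invisible perturbations.** If $h=\nabla\cdot w$, the rival operator is

$$\tilde{\mathcal A}=\mathcal A-w\cdot\nabla. \tag{2}$$

Hence $w$ is invisible when it is orthogonal to every $\nabla\rho_t^\alpha$.

Suppose that $w$ may depend on time and that $N<d$. On some open set of $(t,x)$, these $N$ gradients have constant rank. There is then a nonzero smooth $w$, supported in that set, orthogonal to all of them. So time-dependent models need at least $d$ time courses, even with exact data.

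An autonomous $w$ must be orthogonal to the gradients at all times simultaneously. The next estimate limits the number of effectively independent constraints.

**Proposition 2.1 (Complex time).** *For $L\ge2$ and $\tau>0$ there are $\theta_0,C>0$ with the following property. For every $L$-regular model and probability measure $\nu$, the solution $\rho_t=e^{t\mathcal A}\nu$ extends holomorphically in $(t,x)$, and*

$$\|\rho_z(\cdot+iy)\|_1\le Ce^{Lt+Cd\theta^2}$$

*whenever $t\ge\tau$, $|z-t|\le\theta$, $|y|\le\theta$ and $\theta\le\theta_0$.*

The quadratic dependence on $\theta$ produces the square root. The $j$-th Chebyshev coefficient of a time course is at most $Ce^{Cd\theta^2-c\theta j}$, so about $\sqrt{d\log(1/\varepsilon)}$ coefficients describe it to accuracy $\varepsilon$.

We would like to project $w$ orthogonally to the gradients of these coefficients. That projection is singular where the gradients become dependent, and its derivatives enter the growth rate. The following lemma replaces it without any nondegeneracy assumption.

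**Lemma 2.2 (Smooth approximate projection).** *Let $\Theta\ge\max(2,d,K,1/r)$. Let the vector fields $a_1,\dots,a_K$ and the function $\sigma$ be holomorphic and bounded by $e^\Theta$ on $\mathcal T_{2r}$. Suppose that on $\mathbb R^d$ they are real and $\sigma\ge1$. Let $\bar\rho$ be a smooth probability density with $\|\nabla\bar\rho\|_1\le\Theta$. Then there is a smooth symmetric matrix field $0\preceq\Pi\preceq I$ such that, for a universal $C$,*

$$|\Pi a_j|\le\sigma,\qquad\|\Pi\|_{C^3}\le\Theta^C,\qquad \int\operatorname{tr}(I-\Pi)\,\bar\rho\le1+\sum_j\int\min\Big(1,\frac{|a_j|}\sigma\Big)\bar\rho .$$

**Staggered seeding.** For the converse we use a base population and, for each gene, a population enriched for its expression:

$$q_0(x)=\prod_i\frac\Lambda\pi\operatorname{sech}(\Lambda x_i),\qquad q^j_0=e^{\Lambda x_j/2}q_0 .$$

Write $q_a=e^{a\mathcal A}q_0$ and $q_a^j=e^{a\mathcal A}q_0^j$ for these cohorts at age $a$. Following each cohort separately would use $d+1$ cultures. We instead add many types to the same culture, each at a rate with its own frequency. The cells carry no labels.

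> **Algorithm 1: Staggered seeding**
>
> **Input:** $\Lambda$, $\tau$ and an integer $K\ge1$.
>
> 1. Found five cultures proportional to $q_0,q_\tau,q_{2\tau},q_{3\tau},q_{4\tau}$. The one founded by $q_{2\tau}$ is the control.
> 2. Split the genes into $\lceil d/K\rceil$ groups of size at most $K$. Within each group, assign distinct frequencies $\omega_j\in\frac{2\pi}\tau\{1,\dots,K\}$.
> 3. For each group $\mathcal J$, seed one culture during $[-4\tau,0]$, adding type $j\in\mathcal J$ at rate $1+\cos\omega_jt$. Its founding population is
> $$\nu_{\mathcal J}\propto\sum_{j\in\mathcal J}\int_0^{4\tau}(1+\cos\omega_ja)\,q^j_a\,da .$$
> 4. Observe all cultures on $[\tau,2\tau]$.

The seeding instructions do not depend on the unknown $v$ and $g$.

## 3 Results

**Necessary number of time courses.** The first theorem holds for each regular model individually.

**Theorem 3.1.** *Fix $L\ge2$, $0<\tau<T$ and $0<\eta\le1/4$. There is $C$ such that the following holds for every $d\ge2$, every $L$-regular model, all founders $\nu_1,\dots,\nu_N$ with $\int|x|\,d\nu_1\le d^L$, and every $0<\varepsilon\le1/d$. For all but at most*

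$$CN\sqrt{d\log(1/\varepsilon)}$$

*genes $i$, there is a smooth compactly supported vector field $w^i$ with these properties.*

1. *We have $|w^i|\le1$, $\|w^i\|_{C^3}\le d^C$, $\int|w^i-e_i|^2\bar\rho\le\eta$ and $\int|\nabla\cdot w^i|\,\bar\rho\ge d^{-C}$.*
2. *For every smooth $\phi:\mathbb R^d\to[-1,1]$, the rival with $w=\phi w^i$, $h=\nabla\cdot w$ and $\tilde\rho^\alpha_\tau=\rho^\alpha_\tau$ satisfies*
$$\sum_\alpha\sup_{\tau\le t\le T}\|\tilde\rho^\alpha_t-\rho^\alpha_t\|_1\le\varepsilon .$$

Thus an arbitrary bounded regulatory input $\phi$ can be added to gene $i$, up to mean square error $\eta$. Because the bound is uniform in time, taking more snapshots does not reveal the change. A small constant $\phi$ gives a rival of size at most one whose drift and growth are both wrong by an inverse power of $d$.

**Sufficient number of time courses.** For networks, Algorithm 1 attains this bound up to a constant.

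**Theorem 3.2.** *For every $L\ge2$ there are $\Lambda\ge1$ and $\tau_0\in(0,1]$ with the following property. Fix $0<\tau\le\tau_0$, $T=2\tau$ and $p\ge0$. There are $c,C>0$ such that, for $d\ge C$ and $\exp(-d^{1/4})\le\varepsilon\le d^{-C}$, Algorithm 1 with $K=\lfloor c\sqrt{d\log(1/\varepsilon)}\rfloor$ uses*

$$N\le C\sqrt{\frac d{\log(1/\varepsilon)}}$$

*time courses. For every $L$-network, every rival with size at most $d^p$ and misfit at most $\varepsilon$ then has error at most $\varepsilon^{1/60}$.*

The rival need not be analytic, sparse or close to the truth.

**Finitely many cells.** Suppose that the time courses yield independent Poisson samples on $[\tau,2\tau]\times\mathbb R^d$ with intensities $n\rho^\alpha_t(x)$. These data include information on population sizes.

**Corollary 3.3 (Square-root law).** *Fix $L$ and $0<\tau\le\tau_0$, and use the window and control of Algorithm 1. There are $p,c,C>0$ such that the following hold for $d\ge C$, for $d^C\le n\le\exp(d^{1/4})$, and for every $L$-network.*

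1. *If $N\le c\sqrt{d/\log n}$, then for any choice of the other founders there is a rival of size at most $d^p$ and error at least $1/2$. There is also one of size at most $1$ and error at least $d^{-p}/2$. Under each, the law of the data is within total variation $1/n$ of the true law.*
2. *Algorithm 1 with a suitable $K$ uses $N\le C\sqrt{d/\log n}$ time courses and has the following guarantee. From any fixed list of at most $e^{\sqrt n}$ rivals of size at most $d^p$ that contains the truth, one can select a member with error at most $n^{-1/480}<d^{-p}/2$, with probability at least $1-1/n$.*

The first part concerns tests between two fully specified hypotheses. It is therefore not a consequence of the difficulty of estimating a high-dimensional density.

## 4 Discussion

Autonomy does help to separate drift from growth, as proposed in [1], and for networks in high dimension the gain is quadratic. Within the range of Corollary 3.3, the relevant resource is $N\sqrt{\log n}$. In this quantity, doubling the number of cultures is equivalent to raising the number of cells to the fourth power.

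The results have several limits. The lower bound uses a delay before the first snapshot, and its rivals need not be sparse or of gradient form, so structural assumptions may reduce the number of cultures. The upper bound requires additive noise and a short window, and it determines the coefficients only where the control has mass. The selection rule is not computationally efficient. Finally, the constants are not optimised, so we draw no numerical conclusion about the experiments in [1], which have $d\le50$.

## A Lower bound on the number of time courses

Throughout the appendices, $c$ and $C$ may change from line to line. They depend only on the fixed parameters of the statement being proved, and never on $d$, $N$ or $\varepsilon$. We put $b=v-\nabla\cdot D$, so that $\mathcal A\rho=\nabla\cdot(D\nabla\rho-b\rho)+g\rho$.

### A.1 Proof of Proposition 2.1

Since $\|\rho_t\|_1\le e^{Lt}$, the semigroup property reduces the claim to $t=\tau$. Rescaling time, we take $\tau=1$. By linearity and translation, we may suppose that $\nu$ is supported in the unit cube. The resulting extensions can be summed over cubes, because $L^1$ bounds on holomorphic functions give locally uniform bounds.

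**Real-time bounds.** Let $f=\rho_{1/2}$. The function $W_0=\exp\sqrt{d(d+|x|^2)}$ satisfies $\mathcal A^*W_0\le CdW_0$. Hence $\int e^{\sqrt d|x|}f\le e^{Cd}$.

Splitting the Fourier integral at radius $R$ gives

$$\|\rho\|_2^2\le(CR/\sqrt d)^d\|\rho\|_1^2+R^{-2}\|\nabla\rho\|_2^2 .$$

Choosing $R$ so that the first term is half the left side yields Nash's inequality,

$$\|\nabla\rho\|_2^2\ge cd\,\|\rho\|_2^{2+4/d}\|\rho\|_1^{-4/d}.$$

Equation (1) gives $\frac d{dt}\|\rho_t\|_2^2\le-c\|\nabla\rho_t\|_2^2+Cd\|\rho_t\|_2^2$. So $Y=\|\rho_t\|_2^{4/d}$ satisfies $\dot Y\le-cY^2+CY$ on $(0,1]$, and $\int f^2\le e^{Cd}$. By Hölder's inequality, for $0<\gamma\le1/2$,

$$\int f^{1+\gamma}e^{\gamma\sqrt d|x|}\le\Big(\int f^2\Big)^\gamma\Big(\int e^{\sqrt d|x|}f\Big)^\gamma\Big(\int f\Big)^{1-2\gamma}\le Ce^{C\gamma d}. \tag{3}$$

**Holomorphic extension.** For complex $(z,\xi)$ near $(1,0)$, consider on $0\le s\le1$ the problem

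$$\partial_su=\nabla\cdot(A\nabla u-\beta u)+\Gamma u,\qquad u(0)=f,$$

$$A=(z-\tfrac12)D(x+s\xi),\qquad\beta=(z-\tfrac12)b(x+s\xi)-\xi,\qquad\Gamma=(z-\tfrac12)g(x+s\xi).$$

If $|z-1|,|\xi|\le\theta$ and $\theta$ is small, Cauchy's estimates give

$$\|A-\tfrac12D(x)\|_{\rm op}\le C\theta,\qquad|\beta-\tfrac12b(x)|\le C\theta\sqrt d,\qquad|\Gamma|\le C. \tag{4}$$

The principal part is therefore coercive for $\theta\le2\theta_0$, with $\theta_0$ independent of $d$. By Lions' theorem [12], the map sending $u$ to its source term and initial value is an isomorphism from $L^2H^1\cap H^1H^{-1}$ onto $L^2H^{-1}\times L^2$. It depends holomorphically on $(z,\xi)$, and so does $U(z,\xi):=u(1)\in L^2$.

For real parameters, $U(z,\xi)=\rho_z(\cdot+\xi)$. By the identity theorem, $\widehat{U(z,\xi)}(k)=e^{ik\cdot\xi}\widehat{U(z,0)}(k)$ for all parameters. Fourier inversion gives the holomorphic extension of $\rho$, with $\rho_z(\cdot+iy)=U(z,iy)$.

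**An estimate near $L^1$.** Put $\gamma=C_0^2\theta^2$, with $C_0$ large, and decrease $\theta_0$ so that $\gamma\le1/2$. For $\delta,R>0$ define

$$S=(|u|^2+\delta^2)^{1/2},\qquad W=e^{\gamma\sqrt d\min(|x|,R)},\qquad\ell=\nabla\log W .$$

Write $u=|u|e^{i\vartheta}$ and $\nabla u=e^{i\vartheta}(X+iY)$ with $X,Y$ real, taking $\vartheta=0$ where $u=0$. Let $\kappa=1-(1-\gamma)|u|^2/S^2\in[\gamma,1]$. The chain rule gives

$$\frac d{ds}\int(S^{1+\gamma}-\delta^{1+\gamma})W=(1+\gamma)\int S^{\gamma-1}W\operatorname{Re}\Big[\Gamma|u|^2-\big(A(X+iY)-\beta|u|\big)\cdot\big(\kappa X-iY+|u|\ell\big)\Big].$$

Set $E^2=\kappa|X|^2+|Y|^2$. Then $|X+iY|\le E/\sqrt\gamma$, $|\kappa X-iY|\le E$ and $|\ell|\le\gamma\sqrt d$. Since $D(x)$ and $b(x)$ are real, (4) yields

$$\operatorname{Re}\,A(X+iY)\cdot(\kappa X-iY)\ge(c-C/C_0)E^2,\qquad |A(X+iY)\cdot\ell|\le C\sqrt{\gamma d}\,E,$$

$$|\operatorname{Re}\,\beta\cdot(\kappa X-iY)|\le C\sqrt{\kappa d}\,E,\qquad|\beta\cdot\ell|\le C\gamma d .$$

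For large $C_0$, Young's inequality therefore gives

$$\frac d{ds}\int(S^{1+\gamma}-\delta^{1+\gamma})W\le C\int(1+\kappa d)\,S^{\gamma-1}|u|^2W. \tag{5}$$

We have $S^{\gamma-1}|u|^2\le2(S^{1+\gamma}-\delta^{1+\gamma})$. Using $\kappa\le1$, Gronwall's inequality and Fatou's lemma, we first find that $u$ is bounded in $L^{1+\gamma}$.

Now let $\delta\to0$ in the integrated form of (5). Dominated convergence applies, and $\kappa\to\gamma$ where $u\ne0$. Gronwall's inequality, (3) and the limit $R\to\infty$ give

$$\int|u(1)|^{1+\gamma}e^{\gamma\sqrt d|x|}\le Ce^{C\gamma d}.$$

Since $\int e^{-\sqrt d|x|}dx\le C^d$, Hölder's inequality yields $\|u(1)\|_1\le Ce^{C\gamma d}$. ∎

### A.2 Proof of Lemma 2.2

**Lemma A.1.** *Let $f$ be a vector-valued holomorphic function on $\{|s|<4r\}$, with $|f|\le e^B$ and $B\ge1$. Suppose that $f$ is real with $|f|\ge1$ for real $s$. For $u\ge1$, the set $\{s\in[-r,r]:|f'(s)|>u|f(s)|\}$ has length at most $CB^2/u$, with $C$ universal.*

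*Proof.* The bound is trivial if $ur<1$, so by scaling we may take $r=1$. A Taylor polynomial $P$ of degree $k\le CB$ satisfies $|f-P|,|f'-P'|\le1/2$ on $[-1,1]$. At each point of the set, $|P'|\ge u|P|/3$.

Let $\xi$ be a standard Gaussian vector and put $Q=\xi\cdot P$. At such a point, $|Q'|\ge u|Q|/3$ with probability at least $1/2$, since the two sides are absolute values of centred jointly Gaussian variables and the first has the larger variance. On the other hand, $|Q'/Q|$ is at most $k$ divided by the distance to the nearest zero of $Q$. So this inequality holds on a set of length at most $6k^2/u$. Fubini's theorem concludes the proof. ∎

**Construction.** Let $S$ have columns $S_j=a_j/\sigma$, and put $P=(I+SS^\top)^{-1}$. Since $P\preceq(I+S_jS_j^\top)^{-1}$,

$$|PS_j|^2\le S_j^\top PS_j\le\min(1,|S_j|),\qquad\operatorname{tr}(I-P)=\sum_jS_j^\top PS_j. \tag{6}$$

Define $\Omega=\bigwedge_{j=1}^K(a_j,\sigma e_j)\in\bigwedge^K\mathbb C^{d+K}$. On $\mathbb R^d$ we have $|\Omega|\ge1$. On $\mathcal T_{2r}$ we have $|\Omega|\le e^J$, where $J=\lceil2\Theta^2\rceil$.

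The matrix $P$ is the upper left block of the orthogonal projection onto the complement of the vectors $(a_j,\sigma e_j)$. Hence

$$P_{il}=\langle e_i\wedge\Omega,e_l\wedge\Omega\rangle/|\Omega|^2 .$$

For $M\ge e(J+3)\Theta$, to be chosen, set

$$F=(M^{-j}\nabla^j\Omega)_{0\le j\le J},\qquad\chi=|\Omega|^2/|F|^2,\qquad\Pi=\chi P .$$

Then $0\preceq\Pi\preceq I$ and $|\Pi a_j|\le\sigma$.

**Smoothness.** Parseval's identity on polydiscs gives $|\nabla^j\Omega|\le j!\,r^{-j}e^J$ on $\mathcal T_r$. Thus $|\nabla^j\Omega|\le M^j$ for $J<j\le J+3$. It follows that $|\nabla^lF|\le2M^l|F|$ on $\mathbb R^d$ for $l\le3$. The entries of $\Pi$ are quadratic forms of norm at most one in $F/|F|$, so $\|\Pi\|_{C^3}\le CM^3$.

**The factor $\chi$ is usually close to one.** Let $G_j=(\nabla^j\Omega,1)$. Call $x$ good if $|\partial_lG_j|\le\sqrt{M/d}\,|G_j|$ at $x$ for all $j<J$ and $l\le d$. At a good point, $|G_{j+1}|\le2\sqrt M|G_j|$ and $|G_0|\le2|\Omega|$. Therefore

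$$1-\chi\le4\sum_{j\ge1}(4/M)^j\le32/M .$$

Fix $j$ and $l$, and divide each line parallel to $e_l$ into intervals of length $r/2$. By Lemma A.1, the corresponding inequality fails on a subset of each interval of length at most $\Theta^C/\sqrt M$. The supremum of $\bar\rho$ on the interval is at most the integral over it of $2\bar\rho/r+|\partial_l\bar\rho|$.

Summing over intervals, integrating over lines, and summing over $j$ and $l$, we find that the bad points have $\bar\rho$-measure at most $\Theta^C/\sqrt M$. Taking $M$ to be a large power of $\Theta$ gives $\int(1-\chi)\bar\rho\le1/d$. The trace bound follows from (6) and $\operatorname{tr}(I-\Pi)\le d(1-\chi)+\operatorname{tr}(I-P)$. ∎

### A.3 Proof of Theorem 3.1

Put $m=\log(1/\varepsilon)$. We may assume that $d$ is large and $N,m\le d$, since otherwise the statement is vacuous for large $C$.

**Expansion in time.** Expand $\rho^\alpha_t=\sum_{j\ge0}\mathsf T_j(t)u_j^\alpha$ in the Chebyshev polynomials of $[\tau,T]$, which satisfy $|\mathsf T_j|\le1$ there. Let $r=\theta_0/(4d)$. Proposition 2.1 and the contour formula for Chebyshev coefficients give

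$$\|u^\alpha_j(\cdot+iy)\|_1\le Ce^{Cd\theta^2-c\theta j}\qquad\big(|y|_\infty<4r,\ \ \theta_0/\sqrt d\le\theta\le\theta_0\big).$$

By Cauchy's formula and the mean value inequality on polydiscs,

$$\|\nabla u_j^\alpha\|_1\le d^Ce^{Cd\theta^2-c\theta j},\qquad\sup_{\mathcal T_{2r}}|\nabla u_j^\alpha|\le d^{Cd}e^{-cj},\qquad\|\nabla\bar\rho\|_1\le d^C. \tag{7}$$

Define

$$\Psi=\sum_\alpha\int_\tau^\infty e^{-(L+1)t}\rho_t^\alpha\,dt .$$

Then $\mathcal A\Psi\le(L+1)\Psi$, $\bar\rho\le C\Psi$ and $\|\Psi\|_1\le N$. As in (7), $|\Psi|+|\nabla\Psi|\le d^{Cd}$ on $\mathcal T_{2r}$.

Put $R=d^{L+1}$ and $\lambda=e^{-2R-d^3}$. Choose an integer $K\le d^C$ with $\sum_{j\ge K}|\nabla u_j^\alpha|\le\lambda$ for all $\alpha$, and let $\delta=\varepsilon/(KRd^3)$. Apply Lemma 2.2, with $\sigma=1+\Psi/\lambda$ and $\Theta=d^C$, to the $NK+1$ fields

$$\frac{\nabla\Psi}{\delta\lambda},\qquad\frac{\nabla u_j^\alpha}{\delta\lambda}\quad(j<K,\ \alpha\le N).$$

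We obtain $\Pi$ with

$$|\Pi\nabla\Psi|,\ |\Pi\nabla u_j^\alpha|\le\delta(\Psi+\lambda)\qquad(j<K). \tag{8}$$

**Counting the exceptional genes.** Take $\theta=\theta_0\sqrt{m/d}$ and $k=\lceil C_1\sqrt{dm}\rceil$. Since $m\ge\log d$, (7) shows that for large $C_1$,

$$\sum_\alpha\sum_{j\ge k}\int\frac{|\nabla u_j^\alpha|}{\delta\Psi}\,\bar\rho\le d^Ce^{Cm-cC_1m}\le1 .$$

Hence $\int\operatorname{tr}(I-\Pi)\bar\rho\le Nk+3$. All but $CN\sqrt{dm}$ genes therefore satisfy $\int(1-\Pi_{ii})\bar\rho\le\eta/4$.

For such a gene, let $w^i=\zeta\Pi e_i$. Here $\zeta$ is a standard cutoff equal to one for $|x|\le R$ and supported in $\mathcal B=\{|x|\le2R\}$. The first moment of $\bar\rho$ is at most $Cd^L$, so $\int(1-\zeta)\bar\rho\le\eta/4$. Also

$$|w^i-e_i|^2\le2(1-\zeta)+2(1-\Pi_{ii}).$$

This proves the first three bounds in part 1.

**Closeness of the marginals.** The rival growth rate may be large, so we use a comparison argument that does not involve it. Let $w=\phi w^i$. By (8) and the choice of $K$,

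$$|w\cdot\nabla\rho_t^\alpha|\le K\delta\Psi+2\lambda\mathbf 1_{\mathcal B},\qquad|w\cdot\nabla\Psi|\le\Psi+\lambda\mathbf 1_{\mathcal B}. \tag{9}$$

With (2), this gives

$$(\partial_t-\tilde{\mathcal A})\big(e^{(L+3)t}\Psi\big)\ge e^{(L+3)t}(\Psi-\lambda\mathbf 1_{\mathcal B}).$$

Let $H=e^{-\sqrt{1+|x|^2}}$. Since $|w|\le1$ and $|\nabla\cdot b|\le Cd^{3/2}$, we have $\tilde{\mathcal A}H\le d^2H$ for large $d$. Put

$$\Xi_t=K\delta e^{(L+3)t}\Psi+\big(2+e^{(L+3)T}\big)\lambda e^{2R+1}e^{(d^2+1)t}H .$$

Then $(\partial_t-\tilde{\mathcal A})\Xi\ge|w\cdot\nabla\rho^\alpha|$.

The difference $\tilde\rho^\alpha-\rho^\alpha$ is bounded, vanishes at time $\tau$, and solves the rival equation with source $-w\cdot\nabla\rho^\alpha$. By the maximum principle, $|\tilde\rho_t^\alpha-\rho_t^\alpha|\le\Xi_t$. Finally, for large $d$,

$$N\|\Xi_t\|_1\le CK\delta d^2+d^{Cd}e^{-d^3+(d^2+1)T}\le\varepsilon .$$

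This proves part 2.

**The growth rate changes.** Integration by parts gives

$$-\int x_i(\nabla\cdot w^i)\,\bar\rho=\int(w^i\cdot e_i)\,\bar\rho+\int x_i\,w^i\cdot\nabla\bar\rho .$$

The first term on the right is at least $1/2$. By (9), the second has modulus at most $1/4$ for large $d$. Hence $\int|\nabla\cdot w^i|\,\bar\rho\ge1/(8R)$, which completes part 1. ∎

## B Recovery by staggered seeding

We use the variables $\Lambda x$ and $\Lambda^2t$. Given a small universal $\varsigma\le1$, we can choose $\Lambda=\Lambda(L)$ so that in these variables

$$|v_i|,\ \sum_l|\partial_iv_l|,\ |g|\le\varsigma\quad\text{on }\mathcal T_2 .$$

The cohorts start from $q_0=\prod_i\pi^{-1}\operatorname{sech}x_i$ and $q_0^j=e^{x_j/2}q_0$. Size, misfit and error change only by constant factors. Define

$$H=\log q,\qquad s=\nabla H,\qquad U_j=e^{-x_j/2}q^j/q,\qquad V_j=\tfrac12U_je_j+\nabla U_j .$$

Thus $\nabla(q^j/q)=e^{x_j/2}V_j$, and $V_j=e_j/2$ at age zero.

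### B.1 Regularity in age

**Lemma B.1.** *There are universal $a_0,C>0$ such that, for $0\le a\le a_0$, real $x$ and $k\ge0$,*

$$|U_j|\le2,\qquad|\partial_a^kV_j|_1\le C^{k+1}k!^2,\qquad|\partial_a^{k+1}H|\le d\,C^{k+1}k!^2 .$$

*Proof.* Let $\|f\|_{(r)}$ be the largest supremum on $\mathcal T_r$ of a component of $f$. Apply Cauchy's estimate in directions $\xi$ with $|\xi|_\infty\le1$. Since $\Delta f=\mathbb E\,\partial_\xi^2f$ for a vector $\xi$ of independent signs, a scalar function $f$ satisfies

$$|\nabla f|_1\le\|f\|_{(r)}/\delta,\qquad|\Delta f|\le2\|f\|_{(r)}/\delta^2\qquad\text{on }\mathcal T_{r-\delta}. \tag{10}$$

In the same way, $\partial_i\nabla\cdot v=\mathbb E\,\partial_\xi(\xi\cdot\partial_iv)$ is bounded by $\varsigma$ on $\mathcal T_1$. The evolution equations are

$$\partial_aH=\nabla\cdot s+(s-v)\cdot s+g-\nabla\cdot v, \tag{11}$$

$$\partial_as_i=\Delta s_i+(2s-v)\cdot\nabla s_i-\partial_iv\cdot s+\partial_i(g-\nabla\cdot v), \tag{12}$$

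$$\partial_aU_j=\Delta U_j+(2s-v+e_j)\cdot\nabla U_j+(\tfrac14+s_j-\tfrac12v_j)U_j. \tag{13}$$

Initially $U_j=1$ and $s_i=-\tanh x_i$, which is bounded by one on $\mathcal T_{3/4}$.

*Spatial extension.* Let $s^{(0)}$ be the initial score. Define $s^{(k+1)}$ by (12), with the same initial value, replacing the undifferentiated occurrences of $s$ by $s^{(k)}$. Suppose that $\|s_a^{(k)}\|_{(3/4-6a)}\le2$ for $a\le a_0$.

Consider the Feynman–Kac formula for $s_a^{(k+1)}$, started at a point of $\mathcal T_{3/4-6a}$ and driven by real Brownian motion. The imaginary part of each coordinate moves at speed at most $6$. The path therefore stays where the coefficients are defined, and it depends holomorphically on its starting point. This gives

$$\|s_a^{(k+1)}\|_{(3/4-6a)}\le1+Ca\le2$$

for a small universal $a_0\le1/24$.

The true score is bounded on $\mathbb R^d$ for each fixed $d$. Indeed, $\log q_0$, $v$ and $g-\nabla\cdot v$ are Lipschitz, so the Feynman–Kac formula for $q_a$ shows that $\log q_a$ is Lipschitz. Subtracting the equations, and using (10) and the maximum principle, we get on $\mathbb R^d$

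$$\sup|s_a^{(k+1)}-s_a|_\infty\le C\int_0^a\sup|s_{a'}^{(k)}-s_{a'}|_\infty\,da' .$$

The iterates thus converge to $s$, and Vitali's theorem gives $\|s_a\|_{(3/4-6a)}\le2$. The same Feynman–Kac argument applies directly to the linear equation (13). After decreasing $a_0$, the vector $f=(s,U_1,\dots,U_d)$ satisfies $\|f\|_{(1/2)}\le2$.

*Derivatives in age.* Let $f_k=\partial_a^kf/k!$. We claim that

$$\|f_k\|_{(1/2-\delta)}\le2C_1^kk!\,\delta^{-2k}\qquad(0<\delta<1/2).$$

By (12) and (13), $(k+1)f_{k+1}$ is the sum of $\Delta f_k$, linear terms of order at most one, $k+1$ bilinear expressions of order at most one in $(f_l,f_{k-l})$, and a bounded source when $k=0$.

Apply (10) across a gap $\delta/(k+1)$. Use $(1+1/k)^{2k}\le e^2$ for $k\ge1$, and $l!(k-l)!\le k!$. The inductive hypothesis gives

$$(k+1)\|f_{k+1}\|_{(1/2-\delta)}\le C\,C_1^k(k+1)^2k!\,\delta^{-2k-2}.$$

This proves the claim for large $C_1$. Taking $\delta=1/4$, the lemma follows from (10), (11) and Leibniz's rule. ∎

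### B.2 The state of a cell records its age

**Lemma B.2.** *Let $\varsigma$ and $\tau$ be smaller than a universal constant. There is a set $G_0$ with $\int_{G_0^c}q_a\le Ce^{-cd}$ for $3\tau\le a\le4\tau$, on which the following hold.*

1. *We have $\partial_a^2H\le-d/8$ for $0\le a\le6\tau$.*
2. *The maximiser $a_*(x)$ of $a\mapsto q_a(x)$ on $[0,6\tau]$ lies in $[5\tau/2,9\tau/2]$.*

*Proof.* By (10)–(12), the value of $\partial_a^2H$ at age zero differs by $O(\varsigma d)$ from its value for the heat equation. The latter is $\sum_i\varphi(x_i)$, where

$$\varphi=\frac{\operatorname{sech}''''}{\operatorname{sech}}-\Big(\frac{\operatorname{sech}''}{\operatorname{sech}}\Big)^2=20\operatorname{sech}^4-16\operatorname{sech}^2 .$$

This function is bounded and Lipschitz, and its mean under $\pi^{-1}\operatorname{sech}$ is $-1/2$.

Let $X_a$ be the diffusion without growth, with $X_0\sim q_0$. Then $q_a\le e^a\operatorname{Law}(X_a)$. By Hoeffding's inequality and Gaussian concentration, outside an event of probability $Ce^{-cd}$,

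$$\sum_i\varphi(X_{0,i})\le-d/3,\qquad|X_a-X_0|_1\le d(a+2\sqrt a).$$

So for small $\tau$, the set $G_1=\{\sum_i\varphi(x_i)\le-d/4\}$ has complement of $q_a$-mass at most $Ce^{-cd}$. Since $|\partial_a^3H|\le Cd$, property 1 holds on $G_1$.

If $x\in G_1$ violates property 2, strong concavity gives

$$q_a(x)\le e^{-d\tau^2/64}\big(q_{5\tau/2}(x)+q_{9\tau/2}(x)\big)\qquad(3\tau\le a\le4\tau).$$

These points have mass at most $Ce^{-cd}$. Removing them from $G_1$ gives $G_0$. ∎

Write $q_*(x)=q_{a_*(x)}(x)$. The next lemma shows that a modulation at frequency $\omega$ is attenuated by about $e^{-C\omega^2/d}$, but retains its direction.

**Lemma B.3.** *Let $\tau$ be small and $d$ large, and suppose that $\log d\le\mu\le d^{1/4}$ and $|\omega|\le\sqrt{d\mu}$. For $x\in G_0$,*

$$\int_{2\tau}^{5\tau}e^{i\omega a}q_aV_j\,da=z\,(\tfrac12e_j+E),\qquad|E|_1\le\tfrac14,\qquad|z|\ge cd^{-1/2}e^{-4\mu}q_*,$$

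*for some $z\in\mathbb C$ and $E\in\mathbb C^d$.*

*Proof.* Put $\mathcal I=-\partial_a^2H(a_*)\in[d/8,Cd]$ and $\ell=10\sqrt{\mu/d}$. Define

$$z=q_*e^{i\omega a_*}\sqrt{2\pi/\mathcal I}\;e^{-\omega^2/(2\mathcal I)} .$$

This has the stated lower bound. In particular, errors of order $q_*e^{-6\mu}$ are $o(|z|)$ as $d\to\infty$. All vector errors below are measured in $|\cdot|_1$.

By concavity, the ages with $|a-a_*|>\ell$ contribute $O(q_*e^{-6\mu})$. On the remaining interval, replace $H$ and $V_j$ by their Taylor polynomials $\hat H$ and $\hat V$ of degree $k=\lceil\mu\rceil$ at $a_*$. Since $k\ell=O(d^{-1/8})$, Lemma B.1 bounds both remainders by $Cd(Ck\ell)^{k+1}\le e^{-7\mu}$.

For complex $|y|\le2\ell$, the same derivative bounds give

$$\hat H(a_*+y)=H(a_*)-\tfrac12\mathcal Iy^2+O(d\ell^3),\qquad\hat V(a_*+y)=V_j(a_*)+O(\ell),$$

and $d\ell^3=O(d^{-1/8})$.

Move the contour to $\operatorname{Im}y=\omega/\mathcal I$, which has modulus at most $\ell$. The vertical sides contribute $O(q_*e^{-6\mu})$. On the new horizontal segment,

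$$e^{i\omega y-\mathcal Iy^2/2}=e^{-\omega^2/(2\mathcal I)}\,e^{-\mathcal I(\operatorname{Re}y)^2/2}$$

is positive. The integral is therefore $z(V_j(a_*)+o(1))$. Finally, Lemma B.1 gives $|V_j(a_*)-e_j/2|_1\le C\tau\le1/8$, with $C$ universal. ∎

### B.3 Proof of Theorem 3.2

Put $\mu=\frac1{30}\log(1/\varepsilon)$, so that $\log d\le\mu\le d^{1/4}$. In the rescaled variables, take $K=\lfloor\tau\sqrt{d\mu}/(2\pi)\rfloor$. All frequencies then satisfy $\omega_j\le\sqrt{d\mu}$, and $N=5+\lceil d/K\rceil$ obeys the stated bound.

For a rival as in the theorem, define

$$Bf=(\mathcal A-\tilde{\mathcal A})f=\nabla\cdot(wf)-hf .$$

**Small misfit gives a small residual.** Each time course satisfies $B\rho=-(\partial_t-\tilde{\mathcal A})(\tilde\rho-\rho)$. Hence, for smooth $\psi$ that vanishes near $t=\tau$ and $t=2\tau$,

$$\Big|\iint\psi\,B\rho\Big|\le d^C\varepsilon\,\|\psi\|_{C^2}.$$

By Proposition 2.1 and Cauchy's formula, $B\rho_t$ and its first derivatives in $(t,x)$ have $L^1$ norm at most $d^C$.

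Take $\psi$ to be $\operatorname{sign}(B\rho)\mathbf 1_{[\tau+2\delta,\,2\tau-2\delta]}$, mollified at scale $\delta$ in each variable. This gives $\iint|B\rho|\le d^C(\delta+\varepsilon\delta^{-2})$. With $\delta=\varepsilon^{1/3}$ we obtain

$$\int_\tau^{2\tau}\|B\rho^\alpha_t\|_1\,dt\le d^Ce^{-10\mu},\qquad\int_\tau^{6\tau}\|Bq_a\|_1\,da\le d^Ce^{-10\mu}. \tag{14}$$

The second bound comes from the five cultures in step 1 of Algorithm 1.

**Separating the frequencies.** Let $G=G_0\cap\{|x|_\infty\le2\mu\}$. The density $\bar\rho$ is proportional to $\int_{3\tau}^{4\tau}q_a\,da$. Under it, each coordinate exceeds $y$ in modulus with probability at most $Ce^{-y}$. Together with Lemma B.2, this gives

$$\int_{G^c}\bar\rho\le Cde^{-2\mu}. \tag{15}$$

The culture of a group $\mathcal J$ has density

$$\rho_t^{\mathcal J}=Z^{-1}\sum_{j\in\mathcal J}\int_t^{t+4\tau}\big(1+\cos\omega_j(a-t)\big)q_a^j\,da,\qquad Z\le Cd .$$

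By the product rule,

$$Bq_a^j=e^{x_j/2}\big(U_j\,Bq_a+q_a\,w\cdot V_j\big).$$

On $G$ we have $e^{\pm x_j/2}\le e^\mu$, so (14) controls the first term.

For the second term, note that $[2\tau,5\tau]\subset[t,t+4\tau]\subset[\tau,6\tau]$ throughout the window. On $G$, the ages outside $[2\tau,5\tau]$ satisfy $q_a\le e^{-cd}(q_{5\tau/2}+q_{9\tau/2})$, so their contribution is negligible. Consequently,

$$\int_\tau^{2\tau}\!\!\int_G\Big|\sum_{j\in\mathcal J}e^{x_j/2}\int_{2\tau}^{5\tau}\big(1+\cos\omega_j(a-t)\big)\,q_a\,w\cdot V_j\,da\Big|\,dx\,dt\le d^Ce^{-9\mu}.$$

The expression inside the modulus is a trigonometric polynomial in $t$ of period $\tau$. Integrating it against $e^{i\omega_jt}$ isolates gene $j$. Thus, for every $j$,

$$\int_G|w\cdot F_j|\le d^Ce^{-8\mu},\qquad F_j=\int_{2\tau}^{5\tau}e^{i\omega_ja}q_aV_j\,da. \tag{16}$$

**Recovering the drift.** At $x\in G$, choose $j$ with $|w_j(x)|=|w(x)|_\infty$. Lemma B.3 gives

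$$|w\cdot F_j|\ge cd^{-1/2}e^{-4\mu}q_*\,|w|_\infty .$$

Since $\bar\rho\le Cq_*$, summing (16) over $j$ yields $\int_G|w|\,\bar\rho\le d^Ce^{-4\mu}$. With (15),

$$\int|w|\,\bar\rho\le d^Ce^{-2\mu}.$$

**Recovering the growth.** We have $h\bar\rho=\nabla\cdot(w\bar\rho)-B\bar\rho$, and (14) bounds $\|B\bar\rho\|_1$. Apply Landau's inequality $\|\partial_if\|_1^2\le4\|f\|_1\|\partial_i^2f\|_1$ to $f=w_i\bar\rho$, for which $\|\partial_i^2f\|_1\le d^C$. This gives $\|\nabla\cdot(w\bar\rho)\|_1\le d^Ce^{-\mu}$.

The error is therefore at most $d^C\varepsilon^{1/30}$. This is at most $\varepsilon^{1/60}$ when $\varepsilon\le d^{-C'}$ with $C'$ large. ∎

## C Proof of Corollary 3.3

For part 1, apply Theorem 3.1 with $\eta=1/4$ and $\varepsilon=n^{-2}$. The control has first moment at most $C\sqrt d$, so the theorem applies. If $N\le c\sqrt{d/\log n}$ with $c$ small, some gene $i$ is not exceptional.

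Choose $p$ so that $(w^i,\nabla\cdot w^i)$ has size at most $d^p$. The choices $\phi=1$ and $\phi=d^{-p}$ give the two rivals. Poisson processes can be coupled to agree except with probability at most the $L^1$ distance between their intensities. Here that distance is at most $n\varepsilon=1/n$.

For part 2, apply Theorem 3.2 with this $p$ and $\varepsilon=n^{-1/8}$, and use the selection rule of Yatracos [13]. For each ordered pair of candidates, consider the set of $(\alpha,t,x)$ on which the first density exceeds the second. Select any candidate whose mass on every such set is within $\varepsilon/4$ of the observed count divided by $n$.

By the Poisson tail bound, the truth fails this test with probability at most

$$2e^{2\sqrt n}\exp(-cn\varepsilon^2/N)\le1/n .$$

When the truth passes, the two sets that compare it with the selected candidate show that the misfit is at most $\varepsilon$. Theorem 3.2 bounds the error by $n^{-1/480}$, which is less than $d^{-p}/2$ when $n\ge d^C$ with $C$ large. ∎
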